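# Implementing local graph filters in a bounded number of rounds: one cycle versus two

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask whether a graph filter that only looks a few hops away is a product of a few directly implementable filters, so that it can be applied exactly with one real number stored per node. On bounded-degree graphs with at most one cycle, we show that every $r$-hop filter is such a product, with a number of factors independent of the size of the graph. On a connected graph with more than one cycle, some 2-hop filter needs at least $\lfloor g/2\rfloor$ factors, where $g$ is the girth. On the $N\times N$ grid, the worst 2-hop filter needs $\Theta(N)$ factors. For graph families of subexponential growth we give a complete answer: boundedly many factors suffice for 2-hop filters if and only if the graphs have spanning subgraphs of bounded stretch with at most one cycle.

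## I. Introduction

Many graph filters are local: the output at a node depends only on the signals within a few hops. Locality is the usual reason for regarding a filter as suitable for a distributed network. However, the usual implementations let a node keep more than one number, for example an accumulator next to the signal being shifted [2].

Cheng [1] studied the setup in which each node holds a single number and, in every round, replaces it by a linear combination of its own and its neighbors' numbers. He showed that $O(Dn^2)$ rounds implement any filter on a connected graph with $n$ nodes and diameter $D$. Over the complex numbers, $n$ rounds suffice for almost all filters on Hamiltonian graphs [3], and $O(n)$ rounds suffice for all filters on a path [4], [5]. These bounds take no advantage of locality. In the other direction, the two lower-bound arguments of [1], hop distance and degrees of freedom, give only a constant for local filters on bounded-degree graphs. This leaves open whether a local filter can always be applied in a constant number of rounds.

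*Contribution:* we show that the answer is governed by the long cycles of the graph. With bounded degree and at most one cycle, constantly many rounds suffice for every filter of fixed range, including the singular ones. Two independent cycles can create an algebraic obstruction, which yields the girth bound and a tight bound on grids. For families of subexponential growth, we prove that there is no other obstruction.

## II. Problem setup

Throughout, $G=(\mathcal V,\mathcal E)$ is a finite, simple, connected graph with $n\ge2$ nodes and hop distance $d$. We write $\mathcal B(v,\rho)$ for the ball of radius $\rho$ about $v$, and $\beta(\rho)$ for a nondecreasing upper bound on the size of all such balls. A set of nodes is identified with the subgraph it induces.

A filter is a real $n\times n$ matrix. As in [1], $\mathcal M_G$ is the set of *directly implementable* filters, which are supported on the diagonal and the edges. The set of products of $k$ of them is $\mathcal M_G^{(k)}$.

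*Definition 1 (Local filter).* A filter $M$ is *$r$-hop* if $M_{uv}=0$ whenever $d(u,v)>r$. We denote by $k_r(G)$ the least $k\ge1$ such that $\mathcal M_G^{(k)}$ contains every $r$-hop filter.

*Remark 1.* By [1, Theorem 1] and its proof, every filter on a connected graph with $m$ nodes is a product of $O(m^3)$ directly implementable filters. (For singular matrices, the elimination uses column operations as well as row operations.) In particular, $k_r(G)$ is finite.

*Definition 2 (Unicyclic stretch).* Let $\sigma(G)$ be the least $\sigma$ such that $G$ has a connected spanning subgraph with at most one cycle in which the ends of every edge of $G$ are within distance $\sigma$.

*Definition 3 (Subexponential growth).* A family of graphs has *subexponential growth* if one function $\beta$ with $\log\beta(\rho)=o(\rho)$ bounds the ball sizes of all its members.

*Example 1.* Grids of any fixed dimension, and their connected subgraphs, have subexponential growth. Ladders and circular ladders have $\sigma\le3$: keep one rail and all the rungs.

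## III. Main result

Every filter in $\mathcal M_G^{(k)}$ is $k$-hop. When does the converse hold, if we allow more rounds but not a number that grows with the graph?

**Theorem 1 (Dichotomy).** *For a family of connected graphs of subexponential growth, the following are equivalent.*

*(a) $k_2(G)$ is bounded on the family.*

*(b) For each fixed $r$, $k_r(G)$ is bounded on the family.*

*(c) $\sigma(G)$ is bounded on the family.*

We first prove an upper bound and a lower bound. Neither needs a growth assumption.

### A. Graphs with at most one cycle

**Theorem 2 (One cycle).** *There is an absolute constant $C$ such that $k_r(G)\le\beta(Cr)^C$ for all $r\ge1$ and every connected graph $G$ with at most one cycle.*

In this subsection all implied constants are absolute. A set of nodes is *small* if its diameter in $G$ is $O(r)$. A filter is *cheap* if it is a product of $\beta(O(r))^{O(1)}$ directly implementable filters. Transposes of cheap filters are cheap, and so are products of $\beta(O(r))^{O(1)}$ cheap filters. A matrix given on only some nodes is extended by the identity.

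**Lemma 1.** *The following filters are cheap.*

*(i) Block-diagonal filters with small blocks, and **shears** $I+E$, where $E$ is $O(r)$-hop and no node indexes both a nonzero row and a nonzero column of $E$.*

*(ii) **Relays**. Here we are given disjoint small connected sets $P$, each with a marked node $v_P\in P$ and at most one designated adjacent set $q(P)$. The filter replaces every $x_{v_P}$ by $\alpha_Px_{v_P}+\nu_Px_{v_{q(P)}}$, where the second term is absent if $q(P)$ is undefined.*

*(iii) Cyclic tridiagonal matrices on four or more marked nodes that are spaced $O(r)$ apart around a cycle of $G$.*

*Proof.* (i) The filter is a product of commuting filters, one for each block or entry of $E$, each acting on a small set. Enclose each set in a ball of radius $O(r)$. Each ball meets $\beta(O(r))^{O(1)}$ others, so greedy coloring sorts the balls into that many classes of disjoint balls. Apply Remark 1 to all balls of a class in parallel.

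For the other parts, let $K\in\mathcal M_G$. Suppose that its principal submatrix $K_0$ on the unmarked nodes is invertible and block diagonal with small blocks. The Schur complement of $K_0$ is obtained by multiplying $K$ by two shears and by $K_0^{-1}$, so it is cheap. It suffices to find such a $K$ with the required Schur complement.

(ii) After conjugating by permutations within the sets, we may assume that $v_P$ has a neighbor $u_P\in q(P)$. Put $(Kx)_{v_P}=\alpha_Px_{v_P}+\nu_Px_{u_P}$. For any other $v\in P$, put $(Kx)_v=x_v-x_{v'}$, where $v'$ is the next node toward $v_P$ in a spanning tree of $P$. Setting the unmarked outputs to zero makes $x$ constant on each $P$. Hence the Schur complement is the relay.

(iii) Insert the unmarked nodes of the cycle one at a time. To insert $w$ between $i$ and $j$, let $a=K_{ij}$ and $b=K_{ji}$. Erase these two entries, subtract $b$ from $K_{ii}$ and $a$ from $K_{jj}$, and put
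$$K_{ww}=K_{iw}=K_{jw}=1,\qquad K_{wj}=-a,\qquad K_{wi}=-b.$$
Eliminating $w$ restores the previous matrix. In the end, $K_0$ has one invertible block for each gap and is the identity off the cycle. □

We now divide the graph into pieces. If $G$ has a cycle of length less than $4r$, delete one of its edges and replace $r$ by $5r$. We may therefore assume that $G$ is a rooted tree, or has one cycle, of length $g\ge4r$.

The parent of a node is its neighbor toward the root or toward the cycle. On the cycle, it is the neighbor in a fixed direction. Give the nodes heights, in $\mathbb Z_{\ge0}$ or $\mathbb Z_g$, that increase by one from parent to child. Cut the range of heights into intervals of lengths between $r$ and $2r$. In the cyclic case, use an even number of intervals, at least four.

A *cell* is a component of the set of nodes with heights in one interval. It is even or odd according to its interval. A cell $b$ is a rooted subtree, and its parent $p(b)$ is the cell containing the parent of its root. In the tree case, we give the root cell an empty parent cell of the opposite parity. The pairs $\{b,p(b)\}$ form a bipartite graph $H$ with at most one cycle.

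The *star* $S_b$ is the union of $b$ and its children. It is small and connected, with at most $s=\beta(4r)$ nodes. The even stars partition $\mathcal V$, and so do the odd stars. Write $W_b=\mathbb R^{S_b}$. Given one of these two partitions, call a subspace *split* if it is a direct sum of subspaces of the corresponding $W_b$. Call a basis split if each of its vectors lies in one $W_b$. By Lemma 1(i), changing to a split basis is cheap.

**Lemma 2.** *Use the stars of one parity. If the only nonzero blocks of $Z$ are those from $W_{p(p(b))}$ to $W_b$, then $I+Z$ is cheap.*

*Proof.* We construct a chain of $O(s)$ split $Z$-invariant subspaces, from $0$ to $\mathbb R^n$, whose successive quotients are of two kinds.

1. The quotient has dimension at most one in every star.
2. It has dimension two in every star $S_b$ with $b$ on the cycle of $H$, it has dimension zero elsewhere, and $Z$ is invertible on it.

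If the stars form a forest under $b\mapsto p(p(b))$, choose bases from the roots downward. Choose each so that the block of $Z$ entering $W_b$ sends the first $i$ basis vectors into the span of the first $i$ basis vectors of $W_b$, for all $i$. (If there are fewer than $i$, take them all.) This gives at most $s$ quotients of the first kind.

Otherwise, the stars off the cycle span an invariant subspace, to which the forest case applies. In the quotient, number the remaining spaces $W_0,\dots,W_{\ell-1}$ along the cycle. The real Schur form of $Z^\ell$ on $W_0$ gives an invariant flag $(U_i)$ with steps of dimension one or two, and $Z^\ell$ is invertible on the steps of dimension two. The subspaces
$$U_i+ZU_i+\dots+Z^{\ell-1}U_i$$
continue the chain with quotients of the two kinds. The remaining quotient vanishes in $W_0$, so the forest case completes the chain.

In a split basis adapted to the chain, $I+Z$ is block triangular. By repeated use of
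$$\begin{pmatrix}T_1&X\\0&T_2\end{pmatrix}=\begin{pmatrix}I&0\\0&T_2\end{pmatrix}\begin{pmatrix}I&X\\0&I\end{pmatrix}\begin{pmatrix}T_1&0\\0&I\end{pmatrix},$$
it is a product of $O(s)$ shears and diagonal blocks. A block of the first kind is a relay, since $S_b$ is adjacent to $S_{p(p(b))}$.

For a block of the second kind, choose a nonzero vector $e_j$ in its $j$th plane and put $e'_j=Ze_{j-1}$. Choose $f_j$ in that plane, parallel to neither $e_j$ nor $e_j'$. Then
$$(I+Z)e_j\in\langle e'_j,f_j,e'_{j+1}\rangle,\qquad (I+Z)f_j\in\langle f_j,e'_{j+1},f_{j+1}\rangle.$$
Use the input bases $(e_j,f_j)$ and the output bases $(e'_j,f_j)$, placed on two cycle nodes of each star. The block becomes a cyclic shift times a cyclic tridiagonal matrix. Both are cheap by Lemma 1(iii). □

From now on, group columns by even stars and rows by odd stars. Call a matrix *star-local* if its block from $W_b$ to $W_c$ vanishes unless $b$ and $c$ are adjacent in $H$.

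**Lemma 3.** *Every star-local partial permutation matrix $\Pi$ is cheap.*

*Proof.* Form a directed multigraph on the cells. For $b$ even and $c$ odd, each node of $S_b\cap S_c$ gives a *node arc* $c\to b$. Each 1 in the block of $\Pi$ from $W_b$ to $W_c$ gives an *entry arc* $b\to c$. Every cell meets at least as many node arcs as entry arcs.

At each cell, attach the entry arcs to distinct node arcs. If an entry arc is attached to $v$ at its tail and to $u$ at its head, put $\Pi^*_{uv}=1$. However the attachments are chosen, the resulting matrix $\Pi^*$ differs from $\Pi$ only by permutations within stars. So it suffices to make $\Pi^*$ cheap.

Remove simple directed cycles one at a time, attaching their consecutive arcs, and attach the remaining entry arcs arbitrarily. The remainder is acyclic, so it falls into simple paths that begin and end with node arcs.

Along each path or cycle, with node arcs $v_0,v_1,\dots$, the matrix $\Pi^*$ replaces $x_{v_i}$ by $x_{v_{i-1}}$. On a path, it replaces $x_{v_0}$ by zero. These shifts act on disjoint sets of nodes and so commute. Cycles of length two give the identity and can be discarded.

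For the other shifts, $v_i$ lies in the union of the two cells joined by its arc. These unions are disjoint and connected, and consecutive ones are adjacent. Hence any collection of shifts that share no cell is a single relay.

Each cell lies on at most $s$ of the paths and cycles. Pick a cell $b_*$ such that $H-b_*$ is a forest, and give each shift through $b_*$ its own color. Root the forest, and color the other paths greedily in order of the depth of their top cells. An earlier path that meets the current one contains its top cell, so $s$ further colors suffice. Thus $\Pi^*$ is a product of at most $2s$ relays. □

*Proof of Theorem 2.* A path of length at most $r$ meets at most two consecutive height intervals, so it lies in one star. Hence, if $d(u,v)\le r$, the even star containing $v$ meets the odd star containing $u$. An $r$-hop filter $M$ is therefore a star-local map from $\mathcal X=\bigoplus_{b\text{ even}}W_b$ to $\mathcal Y=\bigoplus_{c\text{ odd}}W_c$.

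Write $M=A+B$, where $A$ holds the blocks from even cells to their parents and $B$ holds the blocks from even cells to their children. Images of split subspaces under $A$ are split, and so are their preimages under $B$. The Wong sequence [6]
$$\mathcal X_0=0,\qquad \mathcal X_{j+1}=B^{-1}(A\mathcal X_j)$$
therefore increases to a split subspace $\mathcal X'$. With $\mathcal Y'=A\mathcal X'$, we have $\mathcal X'=B^{-1}(\mathcal Y')$.

Let $A',B':\mathcal X'\to\mathcal Y'$ be the restrictions, and let $A'',B'':\mathcal X/\mathcal X'\to\mathcal Y/\mathcal Y'$ be the induced maps. Then $A'$ is onto and $B''$ is one-to-one.

Take a split basis of $\mathcal X'$. Select a subset whose images under $A'$ form a basis of $\mathcal Y'$, and use that basis. Let $\Pi'$ be the partial permutation that agrees with $A'$ on the selected vectors and kills the others. It has the block pattern of $A$, and
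$$A'\Pi'^{\top}=\Pi'\Pi'^{\top}=I.$$
The same construction for the transpose of $B''$ gives split bases of the quotients and a partial permutation $\Pi''$. It has the block pattern of $B$, and
$$\Pi''^{\top}B''=\Pi''^{\top}\Pi''=I.$$
Put $E'=I+\Pi'^{\top}(A'-\Pi')$ and $E''=I+(B''-\Pi'')\Pi''^{\top}$. These are shears between the selected and unselected coordinates, and they satisfy $\Pi'E'=A'$ and $E''\Pi''=B''$.

Lift the quotient bases to complete split bases of $\mathcal X$ and $\mathcal Y$. In these bases, $M$ becomes
$$\begin{pmatrix}A'+B'&X\\0&A''+B''\end{pmatrix}=
\begin{pmatrix}I&0\\0&(I+A''\Pi''^{\top})E''\end{pmatrix}
\begin{pmatrix}\Pi'&0\\0&\Pi''\end{pmatrix}
\begin{pmatrix}I&\Pi'^{\top}X\\0&I\end{pmatrix}
\begin{pmatrix}E'(I+\Pi'^{\top}B')&0\\0&I\end{pmatrix}.$$
The second factor is cheap by Lemma 3, and the third is a shear. Both $\Pi'^{\top}B'$ and $(A''\Pi''^{\top})^{\top}$ map each star into the stars of its grandchildren. So the outer factors are cheap by Lemmas 1 and 2. □

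### B. Two independent cycles

For the lower bound, we turn a factorization of a filter into a factorization of a polynomial in two variables.

*Definition 4 (Twist).* A *twist* assigns a label $\omega(u,v)=(\omega_1(u,v),\omega_2(u,v))\in\mathbb Z^2$ to each pair with $d(u,v)\le1$, subject to $\omega(v,u)=-\omega(u,v)$. The label of a walk is the sum of the labels of its steps. The twist is *flat* on a set $S$ if every closed walk in $S$ has label zero. We put
$$w(S)=\max_\pi\sum_{v\in S}\omega_1(v,\pi v),$$
where $\pi$ ranges over the permutations of $S$ that move each node by at most one hop.

**Theorem 3 (Two cycles).** *Let $R\subseteq\mathcal V$ be connected, let $\rho\ge1$ be an integer, and let $\omega$ be a twist that is flat on $\mathcal B(v,\rho)$ for every $v\in R$. If $R$ contains two closed walks with linearly independent labels, then $w(R)\ge1$ and*
$$k_2(G)>\frac{\rho}{1+\log_2\big(w(\mathcal V)/w(R)\big)}.$$

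We write $z^{(i,j)}=z_1^iz_2^j$. We use Bertini's theorem on reducible pencils (see [7]) in the following form. Let $A,B$ be coprime polynomials, not both constant, over an algebraically closed field $\mathbb F$ of characteristic zero, and let $\mu$ be transcendental over $\mathbb F$. Then there are polynomials $\phi,\psi$ over $\mathbb F$ such that:

- $A$ and $B$ are forms of a common degree in $\phi,\psi$;
- every irreducible factor of $A+\mu B$ over $\overline{\mathbb F(\mu)}$ is a linear combination of $\phi$ and $\psi$.

**Lemma 4.** *Let $\Omega$ consist of the diagonal pairs and both orientations of the edges of a connected graph. For $a\in\Omega$, let $\eta(a)\in\mathbb Z^2$, and let the $m_a$ be real numbers that are algebraically independent over $\mathbb Q$. Let $F(z)$ be the determinant of the matrix with entries $m_az^{\eta(a)}$ on $\Omega$ and zero elsewhere. If the exponents occurring in $F$ are not collinear, then $F$ is irreducible in $\mathbb C[z_1^{\pm1},z_2^{\pm1}]$.*

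*Proof.* First regard the $m_a$ as indeterminates. The polynomial $F(1,1)$ involves every $m_a$, and it is homogeneous of degree one in each row and each column. So in any factorization, the variables of a row or a column all go to the same factor. By connectivity, $F(1,1)$ is irreducible.

The substitution $m_a\mapsto m_az^{\eta(a)}$ is an automorphism of $\mathbb Q[m,z^{\pm1}]$. After multiplying $F$ by a monomial in $z$, we may thus assume that $F$ is an irreducible element of $\mathbb Q[m,z]$. By Gauss's lemma, it is irreducible over $\mathbb Q(m)$, and hence squarefree over every extension field.

Let $\mathbb K\subset\mathbb C$ be the algebraic closure of $\mathbb Q(m)$. If $F$ is reducible over $\mathbb C$, it has two non-proportional irreducible factors $F_1,F_2$ over $\mathbb K$. Let $\Lambda$ be the algebraic closure of $\mathbb K(F_1/F_2)$ in $\mathbb K(z)$. It has transcendence degree one over $\mathbb K$. Extend each $\partial/\partial m_a$ to a derivation $\partial_a$ of $\mathbb K(z)$ that kills $z_1$ and $z_2$.

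Fix $a$ and write $F=A+m_aB$, where $A$ and $B$ are free of $m_a$. They are coprime because $F$ is irreducible. By Bertini's theorem, the nonconstant function $A/B$ lies in $\mathbb K(F_1/F_2)$. Therefore $\Lambda$ is algebraic over $\mathbb K(A/B)$.

The derivation $\partial_a$ preserves $\mathbb K$ and kills $A/B$. It thus preserves $\mathbb K(A/B)$ and its algebraic extension $\Lambda$. Moreover,
$$\partial_aF/F=(A/B+m_a)^{-1}\in\Lambda.$$
Hence the set $\Lambda F$ is preserved by every $\partial_a$.

Differentiating $F$ with respect to all the entries of one permutation leaves, up to sign, the corresponding monomial in $z$. So the ratio of any two monomials of $F$ lies in $\Lambda$. Since the exponents are not collinear, two of these ratios are algebraically independent over $\mathbb K$. This is a contradiction. □

*Proof of Theorem 3.* Labels of closed walks are sums of labels of cycles. So $R$ contains two cycles with independent labels, and $w(R)\ge1$. Flatness then shows that $G$ is not complete, so $k=k_2(G)\ge2$.

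Let $R_j$ be the set of nodes within distance $jk$ of $R$. We claim that
$$w(R_{j+1})\ge2\,w(R_j)\qquad\text{whenever }(j+1)k\le\rho.\tag{1}$$
This gives $2^{\lfloor\rho/k\rfloor}w(R)\le w(\mathcal V)$, which proves the theorem. Fix such a $j$, and put $S=R_j$ and $S'=R_{j+1}$.

We first adjust the twist. By duality for the assignment problem, there are integers $p_u,q_u$, for $u\in S'$, such that
$$\omega_1(u,v)\le p_u+q_v\quad\text{for }u,v\in S'\text{ with }d(u,v)\le1,\qquad\sum_{u\in S'}(p_u+q_u)=w(S').$$
Replace $\omega_1(u,v)$ by $\omega_1(u,v)+q_u-q_v$ inside $S'$, and by zero on all other edges. Closed walks in $S'$ keep their labels. So $w(S)$ and $w(S')$ are unchanged, and the twist is still flat on $\mathcal B(u,k)$ for every $u\in S$.

Each step out of a node $u\in S'$ now has first label at most $p_u+q_u$, since this number is nonnegative. Each step out of any other node has first label zero. Hence $w(\mathcal V)=w(S')$ for the adjusted twist.

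For $X\in\mathcal M_G$, let $X^\omega$ have entries $X_{uv}z^{\omega(u,v)}$. The *width* of a nonzero Laurent polynomial is the difference between its largest and smallest exponents of $z_1$. Widths add under multiplication. Inverting a permutation negates its label, so
$$\operatorname{width}(\det X^\omega)\le2\,w(S')\qquad\text{for invertible }X\in\mathcal M_G.\tag{2}$$

Now let $M$ have algebraically independent entries on the pairs of $S$ at distance at most two, and let it be the identity outside $S$. It is an invertible 2-hop filter, so $M=M_k\cdots M_1$ with invertible $M_t\in\mathcal M_G$.

For $u\in S$, flatness gives all walks of length at most $k$ from $u$ to $v$ one common label $\eta(u,v)$. Row $u$ of $M_k^\omega\cdots M_1^\omega$ therefore has entries $M_{uv}z^{\eta(u,v)}$ on $\mathcal B(u,k)$ and zeros elsewhere. In particular, it vanishes outside $S$. The product is thus block triangular, and the determinant $F$ of its $S\times S$ block divides $\prod_t\det M_t^\omega$.

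By algebraic independence, no terms of $F$ cancel. Its exponents include zero and the labels of all cycles in $R$, so $F$ is irreducible by Lemma 4. Hence $F$ divides a single $\det M_t^\omega$.

If $\pi$ attains $w(S)$, then $\pi^2$ and $\pi^{-2}$ contribute the $z_1$-exponents $\pm2w(S)$ to $F$. By (2), we get $4w(S)\le2w(S')$, which is (1). □

**Corollary 1.** *If $G$ is connected, has more edges than nodes, and has girth $g$, then $k_2(G)\ge\lfloor g/2\rfloor$.*

*Proof.* We may assume $g\ge4$. Label two edges outside a spanning tree by $(1,0)$ and $(0,1)$, and all other edges by zero. Balls of radius $\rho=\lfloor g/2\rfloor-1$ induce trees. Apply Theorem 3 with $R=\mathcal V$. □

### C. Proof of Theorem 1

An $r$-hop filter on $G$ is $\sigma(G)r$-hop on the subgraph of Definition 2. So (c) implies (b) by Theorem 2, and (b) clearly implies (a).

Assume that $k_2(G)\le k$ on the family. By subexponential growth, we can fix integers $\rho\ge1$ and $L=4\rho+1$ with
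$$\rho\ge k\,\big(1+\log_2\beta(2L)\big).\tag{3}$$
We show that $\sigma(G)\le\beta(20L)$ for every member $G$.

Let $h$ be the distance from a fixed node $o$, and put $\mathcal A_j=\{v:jL\le h(v)<(j+1)L\}$. Call a component of $\mathcal A_j$ a *tile*. For $j\ge-1$, call a component of $\mathcal A_j\cup\mathcal A_{j+1}$ a *patch* of index $j$. Patches with different indices count as different. Every tile lies in exactly two patches, and every edge of $G$ lies in a patch.

*Step 1: any two nodes of a patch are within distance $20L$ in $G$.* Suppose that this fails for a patch $P$ of index $j$. Then $j\ge1$, and by connectivity $P$ contains nodes $u_1,u_2,u_3$ at mutual distances at least $10L$.

Take shortest paths $\gamma_i$ from $o$ to $u_i$, and let $x_i$ be the node of $\gamma_i$ at height $\ell=(j-1)L$. Since $d(x_i,u_i)<3L$, the three balls $\mathcal B(x_i,2L)$ are disjoint. For $i=1,2$, put $\omega_i(u,v)=1$ on each edge with $u\in\mathcal B(x_i,2L)$, $h(u)=\ell$ and $h(v)=\ell+1$. The reversed edges get $-1$, and all others get zero.

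Let $R=P\cup\gamma_1\cup\gamma_2\cup\gamma_3$. A ball of radius $\rho$ centered in $R$ either misses height $\ell$ or lies in one $\mathcal B(x_i,2L)$. In either case, each coordinate of $\omega$ on the ball is zero or is the increment of the indicator of $h>\ell$. So $\omega$ is flat there.

For $i=1,2$, go out along $\gamma_i$, cross $P$, and return along $\gamma_3$. These two closed walks have labels $(1,0)$ and $(0,1)$. Since $w(\mathcal V)\le\beta(2L)$, Theorem 3 contradicts (3).

*Step 2: there are at most as many tiles as patches.* Form a multigraph whose nodes are the patches and whose edges are the tiles. If the claim fails, two tiles $e_1,e_2$ lie outside a spanning forest of this multigraph.

For $e_i\subseteq\mathcal A_j$, let $\ell=jL+2\rho$ be the middle height. Let $\omega_i$ be the increment of the indicator of $h>\ell$ on the edges inside $e_i$, and zero elsewhere. A ball of radius $\rho$ that meets $e_i$ at height $\ell$ lies in $\mathcal A_j$, and hence in $e_i$. Thus $\omega$ is flat on all balls of radius $\rho$.

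On each patch, $\omega_i$ is the increment of a function that vanishes outside $e_i$. On $e_i$, this function is $\mathbf 1_{h>\ell}$ for the patch of index $j-1$, and $\mathbf 1_{h>\ell}-1$ for the patch of index $j$.

Turn a cycle of the multigraph into a closed walk in $G$ by choosing a node in each of its tiles and joining consecutive choices within their common patch. The $i$th label of this walk telescopes to $\pm1$ if the cycle uses $e_i$, and to zero otherwise. So the fundamental cycles of $e_1$ and $e_2$ give independent labels. Theorem 3 with $R=\mathcal V$ gives $k>\rho$, which again contradicts (3).

*Step 3: the spanning subgraph.* Suppose that there are $t$ tiles and $t'\ge t$ patches. Take a spanning tree of each tile. For each patch made of $c$ tiles, add $c-1$ edges to obtain a spanning tree of that patch. The union has at most
$$(n-t)+(2t-t')\le n$$
edges. In it, the ends of every edge of $G$ are joined inside a patch, which has at most $\beta(20L)$ nodes by Step 1. So the union is connected, has at most one cycle, and has stretch at most $\beta(20L)$. □

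## IV. Two examples

### A. A four-tap convolution

Let $G$ be the $N\times N$ torus with $N\ge5$, and let $S_1,S_2$ be its two cyclic shifts. Consider the 2-hop filter
$$M=S_1^{-1}+I+S_1^2+S_2 .$$
With a second register at each node, it takes two rounds. We show that, for $k<N/2$, it is not in $\mathcal M_G^{(k)}$ and is not even a limit of filters in $\mathcal M_G^{(k)}$.

We may assume $k\ge2$. Let $\omega$ count, with sign, how often a walk wraps around in each direction. Walks of length at most $k$ with the same ends have the same label. So $X^\omega$ is defined for every $k$-hop filter $X$, and it depends continuously on $X$.

If $X\in\mathcal M_G^{(k)}$, then $\det X^\omega$ is a product of $k$ Laurent polynomials with exponents in $[-N,N]^2$. The set of such products is closed: scale each factor to norm one and use compactness.

With $p(x,y)=x^{-1}+1+x^2+y$, the determinant $F=\det M^\omega$ satisfies
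$$F(x^N,y^N)=\prod_{\zeta^N=\xi^N=1}p(\zeta x,\xi y).$$
The factors on the right are irreducible and pairwise non-associate. The substitutions $(x,y)\mapsto(\zeta x,\xi y)$ permute them transitively. Any non-unit factor of $F$ is invariant under these substitutions and so contains all of them. Thus $F$ is irreducible. Its width is $3N>2N$, so it is not one of the products above.

For comparison, drop the term $S_2$ and work on a cycle of length $N$. The cubic $x^3+x+1$ has a real linear factor, so two rounds suffice. With *rational* weights, however, at least $N/2$ rounds are still needed. Indeed, the twisted determinant is $\pm z^{-1}\prod_i(z-\alpha_i^N)$, where the $\alpha_i$ are the roots of this irreducible cubic. The roots do not all have the same modulus, so $\alpha_i^N$ is irrational. The determinant is therefore irreducible over $\mathbb Q$, and its width is $3>2$. So Theorem 2 fails over $\mathbb Q$.

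### B. The planar grid

**Corollary 2.** *There are absolute constants $c,C>0$ such that the $N\times N$ grid satisfies $cN\le k_r(G)\le CrN$ for all $N\ge2$ and $r\ge2$.*

*Proof.* For the lower bound, we may take $N$ large. Choose two face centers near $(N/4,N/2)$ and $(3N/4,N/2)$. Let $\omega_i$ count the signed crossings of a vertical ray from the $i$th center, so that the labels of a closed walk are its two winding numbers.

Put $\rho=\lfloor N/20\rfloor$, and let $R$ consist of the nodes at $\ell_\infty$-distance more than $\rho$ from both centers. A ball of radius $\rho$ about a node of $R$ lies in a square that avoids both centers, so $\omega$ is flat on it. The set $R$ is connected and contains $\rho$ disjoint square cycles around each center. Hence $w(R)\ge\rho$, while $w(\mathcal V)\le N$. Theorem 3 gives $k_r(G)\ge k_2(G)\ge cN$.

For the upper bound we use nested dissection [8]. First note that any matrix acting on $m$ nodes of a rectangle with sides at most $\ell$ takes $O(m+\ell)$ rounds inside that rectangle. Indeed, any permutation of the rectangle takes $O(\ell)$ rounds of swaps [9], so we can move the $m$ signals onto a path and back. On the path, use the singular value decomposition. Up to a diagonal factor, an orthogonal matrix is a product of at most $2m$ layers of rotations of adjacent coordinates [10].

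Split the grid recursively into at most four rectangles, with sides at most $\ell=\lceil N/2^j\rceil$ at depth $j$. Call a node *active* if its row or column has a nonzero off-diagonal entry in the current matrix. Working upward from single nodes, we apply invertible row and column operations within each rectangle $Q$, so as to leave at most $8r\ell$ active nodes in it.

The two blocks between $Q$ and its complement have rank at most $q=4r\ell$. This holds initially, and operations within smaller rectangles preserve these ranks. By induction, $Q$ has $O(r\ell)$ active nodes. If there are more than $2q$, operate on them as follows.

1. Confine the entries that link $Q$ to its complement to the rows and columns of $q$ nodes.
2. Diagonalize the principal submatrix on the other active nodes. Use its nonzero pivots to clear their rows and columns.
3. The rows and columns of the zero pivots now have entries only at the $q$ nodes of item 1. Reduce them to the rows and columns of at most $q$ further nodes.

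This leaves at most $2q$ active nodes in $Q$. The operations amount to one invertible matrix on each side, and their inverses take $O(r\ell)$ rounds, in parallel for all rectangles of the same depth. For the whole grid we may take $q=0$, which leaves a diagonal matrix. Summing over the depths gives $O(rN)$ rounds. □

## V. Conclusions and discussions

When each node stores one number, the range of a filter does not determine the time needed to apply it. On a grid, a 2-hop filter can need a number of rounds proportional to the diameter. One cycle contributes one variable to the twisted determinant, and real polynomials in one variable split into factors of degree at most two. A second cycle contributes a second variable, and the determinant can then be irreducible and too wide to come from a single round.

The growth assumption in Theorem 1 is used only to show that (a) implies (c). The other implications need only bounded degree. We do not know whether (a) implies (c) for all bounded-degree families. We have not optimized the constant in Theorem 2 or the dependence on $r$ in Corollary 2.

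The closest earlier positive results concern banded matrices. Strang [11] obtained size-independent factorizations of banded matrices whose inverses are also banded. Panova [12] treated banded permutations, and bidiagonal factorizations are available under nondegeneracy conditions [13]. For paths and cycles, Theorem 2 needs none of these hypotheses: every real (cyclically) banded matrix of bandwidth $r\ge2$ is a product of $r^{O(1)}$ (cyclically) tridiagonal matrices. The flag in Lemma 2 follows the idea of the periodic Schur decomposition [14]. The tiles in Section III-C are a variant of the layering used to approximate graphs by trees [15].

On the negative side, it is classical that almost all polynomials in two variables are irreducible [16], which prevents two-dimensional convolutions from being cascades of smaller convolutions. Our lower bounds allow every node to use different weights in every round, and they apply to graphs with no symmetry. Twisted determinants are the Floquet determinants of periodic operator theory, where products over roots of unity like the one in Section IV-A are a standard tool [17]. Lemma 4 is related to the generic irreducibility theorem of Faust and Liu [18]. Their polynomial has the spectral parameter as an additional variable, whereas our argument needs irreducibility in the two twist variables alone.
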